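# How Far Beyond 1 − 1/e? Limits of Two-Layer Agent Selection and Information-Theoretic Perception in Dec-POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the $(1-1/e)$ guarantee of the IMAS² algorithm can be improved. The task is to choose $k$ agents and their sensing policies in a transition- and observation-independent Dec-POMDP, so as to maximize the information gathered about the environment. Let $c_k=1-(1-1/k)^k=1-\frac1e+\frac{1+o(1)}{2ek}$.

We first bound every *two-layer* algorithm, meaning one that obtains its policies only from a single-agent solver. Even with unlimited calls to an exact solver, its worst-case ratio is strictly below $c_k$ for every $k\ge2$, and is at most $1-\frac1e+\frac{1+o(1)}{4ek}$. The hard instances have horizon one and linear sensors. We then prove that, for this class and each fixed $k$, the polynomial-time approximation threshold is exactly $c_k$ unless P = NP. The two-layer structure therefore forfeits asymptotically at least half of the possible improvement.

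Finally, for two agents and horizon one, we separate mutual information from submodularity. A non-Shannon inequality gives ratio $0.6844$ for arbitrary sensors. In contrast, improving on $(1+1/e)/2\approx0.6839$ by any constant is NP-hard for secret-inference objectives that are only known to be submodular.

## 1 Introduction

A sensing team with a limited budget must decide which agents to deploy and how each should react to its own observations. Joint policies are too numerous to search directly. Shi, Suttle, Dorothy and Fu [1] therefore split the problem into two layers. An inner solver optimizes one agent's policy, and an outer procedure assembles the team.

Their algorithm, IMAS², uses a greedy outer layer. It achieves $1-1/e$ when its successive gains satisfy

$$\Delta_i\le(1+1/k)\,\Delta_{i+1}\qquad(1\le i<k).\tag{1}$$

The analysis uses only the monotonicity and submodularity of mutual information.

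Sensing teams are often small, so the dependence on $k$ matters. This leads to the following question: "For a given budget $k$, how far can the guarantee be raised, and can the two-layer structure or submodularity alone take us there?"

**Related work.** With fixed policies, greedy selection achieves $c_k$ [2]. Choosing policies adds a matroid constraint, under which continuous greedy achieves $1-1/e$ [3]. Feige [4] proved that $1-1/e$ is optimal for coverage when $k$ is unbounded. Recent work studies greedy policy optimization with submodular rewards [5] and proves $(1-1/e)$-hardness for multi-robot monitoring [6]. Exact optimization is NP-hard even for two agents who each act once [7].

Our algorithm replaces correlated actions by independent ones. For general submodular functions this retains a $1-1/e$ fraction of the value, by the correlation gap [8], which Fujii [9] applied to Bayesian games. We need stronger inequalities that are specific to information. Filmus, Schwartz and Smal [10] separate coverage from submodular maximization in a different regime, where a constant fraction of the ground set is selected.

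We borrow three tools: Feige's multi-prover system [4], the Harder–Narasimhan filtration in its linear-algebra form [11], and the copy argument behind non-Shannon inequalities [12, 13].

**Our contributions.** First, we construct sensing problems in which suboptimal policies are closed under best response, even against randomized and duplicated teammates. This bounds all outer layers at once (Theorem 1).

Second, we prove a sharp decoupling inequality for random subspaces. It shows that rounding a linear program attains $c_k$ for linear sensors at horizon one. For two agents with arbitrary sensors, the same algorithm attains $141/206$ (Theorem 2).

Third, we give hardness results (Theorem 3). A direct adaptation of Feige's reduction shows that $c_k$ is optimal, and also identifies the best constant under condition (1). A separate construction shows that neither ratio in Theorem 2 holds for all two-agent submodular objectives, unless P = NP.

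**Assumptions and Scope.** We use the independence assumptions of [1]. Theorem 1 is unconditional, but restricts how an algorithm obtains policies. Theorems 2 and 3 concern explicitly given models and fixed $k$. The lower bounds already hold at horizon one. The algorithmic guarantees are proved only for horizon one.

## 2 Preliminary

**Notations.** We write $[k]=\{1,\dots,k\}$ and $x_+=\max(x,0)$. The vectors $\mathbf 0,\mathbf 1,e_s\in\mathbb N^k$ are the zero, all-ones and unit vectors. For a function $r$ on $\mathbb N^k$, let $D_sr(n)=r(n)-r(n+e_s)$.

**Assumption 1.** The environment is an uncontrolled finite Markov chain. Each agent controls its own finite local state, and initial states and transitions are independent across these components. Observations are conditionally independent given the state. An agent's observation depends only on its local state and the environment state.

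Let $X$ be the environment trajectory and $Y_i$ the action-observation history of agent $i$.

**Problem 1.** Choose a set $\mathcal K$ of $k$ agents, and a local policy for each, to maximize $I(X;Y_{\mathcal K})$. In the *secret-inference* variant, maximize $I(Z;Y_{\mathcal K})$ for a given function $Z$ of $X$.

Deterministic policies attain both optima.

At horizon one, agent $i$ receives an initial observation $Q_i$, takes an action $a$, and receives a measurement $O_{i,a}$. Fix a team and a value $q$ of $Q=(Q_i)_{i\in\mathcal K}$. Take the measurements for different pairs $(i,a)$ to be conditionally independent given $(X,Q)$. For a set $S$ of such pairs, define

$$f_q(S)=I(X;O_S\mid Q=q).$$

This function is monotone and submodular. A deterministic joint policy $\pi$ has value

$$I(X;Q)+\sum_q\Pr(q)\,f_q\big(\{(i,\pi_i(q_i)):i\in\mathcal K\}\big).\tag{2}$$

An instance is **linear** if every $f_q$ is a nonnegative combination of functions $S\mapsto\dim\sum_{e\in S}L_e$, where the $L_e$ are subspaces of a finite-dimensional vector space. This includes coverage of independent sites. It also includes linear measurements of a uniform vector over a finite field, with or without independent erasures.

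A secret-inference instance is **locally submodular** if $S\mapsto I(Z;O_S\mid Q=q)$ is submodular for every $q$.

## 3 Lower Bounds for Two-Layer Active Perception

This section defines the two-layer model and constructs instances on which no outer layer finds an optimal policy.

### 3.1 Policies Closed Under Best Response

A **two-layer algorithm** maintains a library of policies, initially empty. A *background* is a finite list of library policies. An agent may occur several times in it, with each occurrence run by an independent copy of that agent in the same environment. The algorithm may repeat two operations any number of times:

1. Evaluate the information gathered by a background.
2. Give the inner solver an agent and a distribution over backgrounds. The solver adds to the library a policy for that agent with maximum expected marginal information.

It then selects $k$ agents and assigns each a library policy or a mixture of them. Its guarantee must hold for every exact solver. Both IMAS² and continuous greedy over policies fit this model.

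Call $h:\mathbb N^k\to\mathbb Q$ a **box function** if it is a finite nonnegative rational combination of functions $n\mapsto\prod_t(N_t-n_t)_+$, with positive integers $N_t$.

**Lemma 1.** *Let $h_1,\dots,h_k$ be box functions and let $r=\sum_sh_s\ne0$. Suppose that*

$$h_s(n)\le D_sr(n)\qquad\text{for all }s,n.\tag{3}$$

*For every $\varepsilon>0$, there are a horizon-one linear instance with $k$ agents and an exact solver on which every two-layer algorithm has ratio at most $1-r(\mathbf 1)/r(\mathbf 0)+\varepsilon$.*

*Proof.* See appendix.

In the construction, $r(n)$ is the uncertainty left after each agent $t$ takes $n_t$ distinct ordinary measurements. The term $h_s$ is the part revealed by a special action of agent $s$. The special actions together reveal almost everything, but (3) means that the solver never needs to return one.

### 3.2 Bounding Every Outer Layer

**Theorem 1.** *On horizon-one linear instances of Problem 1, the worst-case ratio of every two-layer algorithm is at most*

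*(a) $\displaystyle 1-\frac{k^3}{k^3-1}\Big(1-\frac1k\Big)^k<c_k$, for every $k\ge2$;*

*(b) $\displaystyle 1-\frac1e+\frac{1+o(1)}{4ek}$, as $k\to\infty$.*

*Proof.* See appendix.

**Remark 1.** The instances contain exactly $k$ agents. The entire loss comes from synthesizing policies one agent at a time.

## 4 Approximation Thresholds for a Fixed Budget

We next show that direct access to the model overcomes Theorem 1, and determine by how much.

### 4.1 Approximation Algorithm and Performance Guarantee

Algorithm 1 temporarily allows the agents to correlate their actions. Each agent's marginal distribution must still depend only on its own observation.

**Algorithm 1: Relax and decouple**

1. For each team $\mathcal K$ of size $k$, solve the linear program
$$\max\ I(X;Q)+\sum_q\Pr(q)\,\mathbb E_{a\sim\mu_q}f_q(\{(i,a_i):i\in\mathcal K\}).$$
The variables are distributions $\mu_q$ on joint actions and $y_{i,q_i}$ on individual actions. The $i$-th marginal of $\mu_q$ must equal $y_{i,q_i}$.
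2. Draw the actions $\pi_i(q_i)\sim y_{i,q_i}$ independently, and derandomize by conditional expectations.
3. Return the best team and its policies.

The only loss comes from replacing $\mu_q$ by the product of its marginals. The next two lemmas bound it.

**Lemma 2 (Decoupling subspaces).** *Let $(L_1,\dots,L_k)$ be a finitely supported random tuple of subspaces of a finite-dimensional space over any field. Let $L_1',\dots,L_k'$ be independent, with the same marginals. Then*

$$\mathbb E\dim\sum_sL_s'\ \ge\ c_k\,\mathbb E\dim\sum_sL_s.$$

**Lemma 3 (Decoupling two measurements).** *Let the measurements $O_{1,a},O_{2,b}$ be conditionally independent given $X$. Let $(a,b)$ be a random pair of actions, and let $a',b'$ be independent with the same marginals. Taking expectations over the actions,*

$$\mathbb E\,I(X;O_{1,a'},O_{2,b'})\ \ge\ \frac{141}{206}\,\mathbb E\,I(X;O_{1,a},O_{2,b}).$$

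*Proofs.* See appendix.

**Theorem 2.** *Fix $k$ and $\varepsilon>0$. On horizon-one instances of Problem 1, Algorithm 1 runs in polynomial time. Its ratio is at least $c_k-\varepsilon$ on linear instances. When $k=2$, its ratio is at least $141/206-\varepsilon$ on all instances.*

*Proof.* For fixed $k$, there are polynomially many teams and each program has polynomial size. Every deterministic joint policy gives a feasible solution with value (2). Rounding preserves the nonnegative term $I(X;Q)$, and Lemma 2 or Lemma 3 applies to each remaining term.

By Pinsker's inequality, a positive optimum of a rational model is at least $2^{-\mathrm{poly}}$ in the input size. Computing entropies to polynomially many bits therefore costs at most $\varepsilon$ in the ratio. ∎

### 4.2 Hardness of Further Improvement

Let $g_k=(1+\frac1k)\big(1-(\frac k{k+1})^k\big)$. Under (1), IMAS² attains $g_k$ for Problem 1. Indeed, its value is at least $\Delta_1\sum_{i=0}^{k-1}(\frac k{k+1})^i$, while subadditivity bounds the optimum by $k\Delta_1$.

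**Theorem 3.** *Fix $k\ge2$ and $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm achieves any of the following at horizon one:*

*(a) ratio $c_k+\varepsilon$ on linear instances;*

*(b) ratio $g_k+\varepsilon$ on linear instances where the run of IMAS² satisfies (1);*

*(c) for $k=2$, ratio $(1+1/e)/2+\varepsilon$ on locally submodular secret-inference instances.*

*Proof.* See appendix.

**Remark 2.** We have $141/206>(1+1/e)/2$. Thus, for two agents at horizon one, trajectory information is strictly easier to approximate than a general submodular objective, unless P = NP. The margin we prove is small, but it shows that submodularity does not determine the threshold.

## 5 Comparison of the Guarantees

Table 1 evaluates the bounds for small teams. The last column is the budget used in the main experiment of [1].

**Table 1.** Ratios for horizon-one linear instances. Polynomial-time thresholds assume P ≠ NP.

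| | $k=2$ | $k=3$ | $k=5$ |
|---|---|---|---|
| Guarantee of [1], under (1) | 0.6321 | 0.6321 | 0.6321 |
| Polynomial-time threshold, under (1) | 0.8333 | 0.7708 | 0.7177 |
| Upper bound for two-layer algorithms, without (1) | 0.7143 | 0.6923 | 0.6697 |
| Polynomial-time threshold, without (1) | 0.7500 | 0.7037 | 0.6723 |

Under (1), IMAS² is already optimal, and only its analysis can be improved. Without (1), no two-layer algorithm is optimal.

## 6 Conclusion

For linear sensors at horizon one, the best polynomial-time ratio for a fixed budget is $1-(1-1/k)^k$, unless P = NP. An outer layer built on a single-agent solver falls short for every $k\ge2$. Asymptotically, it loses at least half of the improvement over $1-1/e$.

Three questions remain open. We do not know whether the coefficient $1/4$ in Theorem 1 is attainable. For arbitrary sensors and two agents, the horizon-one threshold lies between $141/206$ and $3/4$. It also remains to extend the decoupling argument to longer horizons.

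## A Proofs of Lemmas and Theorems

In every construction the environment is static, and an agent's local state records its action. Observations are deterministic functions of these two states, so Assumption 1 holds.

### Proof of Lemma 1

Scale the $h_s$ by a common factor so that their coefficients are integers, and treat coefficients as multiplicities. Let $M$ bound all the $N_t$ that occur, and take a prime $p>M$.

A *block* contains one polynomial for each term $\prod_t(N_t-n_t)_+$ of each $h_s$. This polynomial is uniform among those in $\mathbb F_p[x_1,\dots,x_k]$ with degree less than $N_t$ in each $x_t$, and it *belongs to* $s$. The environment consists of $p$ blocks, and all polynomials are independent. Initial observations are constant. Agent $s$ has two kinds of action:

- The *ordinary* action $c\in\mathbb F_p$ reveals the restriction of every polynomial to $x_s=c$.
- The *special* action reveals the polynomials belonging to $s$ in the first $p-M$ blocks.

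All these measurements are linear. We measure information in units of $\log p$.

Consider a background of ordinary actions, with $n_t$ distinct ones for agent $t$. A polynomial has all the corresponding restrictions equal to zero exactly when it is divisible by the product of the corresponding factors $x_t-c$. Its remaining entropy is therefore $\prod_t(N_t-n_t)_+$.

The special action of agent $s$ consequently gains $(p-M)h_s(n)$, which is zero if $n_s\ge M$. Each of its $p-n_s$ unused ordinary actions gains $pD_sr(n)$. The average gain of its $p$ ordinary actions is thus

$$(p-n_s)D_sr(n)\ \ge\ (p-M)h_s(n).$$

This inequality survives averaging over backgrounds. The gain of a stochastic policy is the average gain of its actions. Hence an exact solver can always return an ordinary action, and by induction the library contains nothing else.

Every team of ordinary actions has value $p(r(\mathbf 0)-r(\mathbf 1))$. The special actions together have value $(p-M)r(\mathbf 0)$. Taking $p$ large proves the lemma. ∎

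### Proof of Theorem 1

**Part (a).** Set

$$\alpha(m)=\Big(1-\frac m{k+1}\Big)_+,\quad\beta(m)=\Big(1-\frac mk\Big)_+,\quad\delta(m)=(1-m)_+,\quad w=\frac1{k(k^2-1)}.$$

With $B_s=\prod_{t\ne s}\beta(n_t)$ and $B_{su}=\prod_{t\ne s,u}\beta(n_t)$, define the box functions

$$h_s(n)=\alpha(n_s)B_s+w\sum_{u\ne s}\delta(n_s)\delta(n_u)B_{su}.$$

Fix $s$ and write $m=n_s$. We have $D_sh_s-h_s=-\alpha(m+1)B_s$. Discarding nonnegative terms from the other $D_sh_u$ gives

$$D_sr-h_s\ge-\alpha(m+1)B_s+\sum_{u\ne s}\Big[(\beta(m)-\beta(m+1))\alpha(n_u)+w\delta(m)\delta(n_u)\Big]B_{su}.$$

The right side is nonnegative in each of three cases.

- If $m\ge k$, then $\alpha(m+1)=0$.
- If $1\le m<k$, each bracket is at least $\beta(n_u)/k$, and $\alpha(m+1)\le(k-1)/k$.
- If $m=0$, each bracket is at least $(1/k+w)\beta(n_u)$. This is immediate for $n_u=0$. For $n_u\ge1$ it follows from $\alpha(n_u)\ge\frac{k^2}{k^2-1}\beta(n_u)$. Finally, $\alpha(1)=(k-1)(1/k+w)$.

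So (3) holds. Since

$$r(\mathbf 0)=\frac{k^2+k+1}{k+1},\qquad r(\mathbf 1)=\frac{k^2}{k+1}\Big(1-\frac1k\Big)^{k-1},$$

Lemma 1 proves (a).

**Part (b).** For an integer $x$, let $\Phi(x)=\sum_{j\ge0}(x-j)_+$. This equals $x(x+1)/2$ for $x\ge0$ and vanishes otherwise. Let $Z_u$ have $k$ independent Poisson coordinates of mean $u$, and define

$$G(n)=\prod_t\Phi(4k-n_t),\qquad R(n)=\int_0^\infty e^u\,\mathbb E\,G(n+Z_u)\,du,\qquad h_s=D_sR.$$

Integrating term by term gives the finite sum

$$R(n)=\sum_{\ell\in\mathbb N^k}\frac{|\ell|!}{\ell_1!\cdots\ell_k!\,(k-1)^{|\ell|+1}}\,G(n+\ell),\qquad|\ell|=\sum_t\ell_t.$$

The function $D_sG(n)=(4k-n_s)_+\prod_{t\ne s}\Phi(4k-n_t)$ is a box function, as are its shifts. Hence $h_s$ is a box function.

We also have $\frac d{du}\mathbb EG(n+Z_u)=-\sum_s\mathbb ED_sG(n+Z_u)$. Integration by parts yields

$$r=\sum_sD_sR=R+G.$$

Thus $D_sr=h_s+D_sG\ge h_s$, which is (3). It remains to estimate $r(\mathbf 1)/r(\mathbf 0)$.

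*Main term.* Let $P_u$ be Poisson with mean $u$, and put

$$\varphi(u)=\mathbb E\Phi(4k-P_u),\qquad\psi(u)=\mathbb E\Phi(4k-1-P_u).$$

Then $R(\mathbf 0)=\int_0^\infty e^u\varphi^k\,du$ and $R(\mathbf 1)=\int_0^\infty e^u\psi^k\,du$.

The function $\Phi(x)-x^2/2$ is concave on the integers, and $P_1$ has mean and variance one. Jensen's inequality gives $\mathbb E\Phi(x-P_1)\le\Phi(x-1)+\frac12$. Therefore $\psi(u)\ge\varphi(u+1)-\frac12$.

Since $\Phi(x)\ge x_+^2/2$, Jensen's inequality also gives $\varphi(u)\ge(4k-u)_+^2/2$. Fix $\eta\in(0,1)$ and let $u_0=2k(1+\eta)$. On $[1,u_0]$ we have $\varphi\ge2k^2(1-\eta)^2$. For large $k$, Bernoulli's inequality then gives

$$r(\mathbf 1)\ge\frac1e\int_1^{u_0}e^u\Big(\varphi-\frac12\Big)^kdu\ \ge\ \frac1e\Big(1-\frac1{4k(1-\eta)^2}\Big)\int_1^{u_0}e^u\varphi^k\,du.\tag{4}$$

*Remainder.* We show that the last integral is all but an exponentially small fraction of $r(\mathbf 0)$. The interval $[2k-1,2k]$ alone contributes at least $W=e^{2k-1}(2k^2)^k$. At the lower end,

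$$G(\mathbf 0)+\int_0^1e^u\varphi^k\,du\le e\,(8k^2+2k)^k=O\big((4/e^2)^k\big)W.$$

For the upper end, take $\lambda=(1+\eta)/k$ and use

$$\Phi(x)\le\frac{(x+1)_+^2}2\le\frac2{e^2\lambda^2}e^{\lambda(x+1)},\qquad\mathbb Ee^{-\lambda P_u}\le e^{-\lambda u+\lambda^2u/2}.$$

These bounds imply

$$e^u\varphi(u)^k\le We^3(1+\eta)^{-2k}\exp\big(4k\eta-(\eta-2/k)u\big).$$

For $k\ge4/\eta$, the integral over $[u_0,\infty)$ is therefore at most

$$O(1/\eta)\,W\exp\big(2k[\eta-\eta^2-\ln(1+\eta)]\big)\le O(1/\eta)\,We^{-k\eta^2}.$$

Combining these estimates with (4),

$$\frac{r(\mathbf 1)}{r(\mathbf 0)}\ge\frac1e-\frac1{4ek(1-\eta)^2}-e^{-\Omega_\eta(k)}.$$

Since $\eta$ is arbitrary, Lemma 1 proves (b). ∎

### Proof of Lemma 2

Call a family of random subspaces of $V$ **$P$-spread** if, for every subspace $W$,

$$\sum_s\mathbb E\dim\big((L_s+W)/W\big)\ge P\dim(V/W).$$

This property depends only on the marginals, and it passes to quotients of $V$.

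*Step 1: the filtration.* Given a family, put $\theta(W)=\sum_s\mathbb E\dim(L_s\cap W)$. Starting from $V_0=0$, choose $V_j\supsetneq V_{j-1}$ to maximize

$$P_j=\frac{\theta(V_j)-\theta(V_{j-1})}{d_j},\qquad d_j=\dim(V_j/V_{j-1}),$$

until $V$ is reached. The maximum exists because $\theta$ takes finitely many values. The $P_j$ are nonincreasing, since otherwise $V_{j+1}$ would have been a better choice than $V_j$. They lie between zero and the size of the family.

For a subspace $L$, let $L^{(j)}$ be the image of $L\cap V_j$ in $V_j/V_{j-1}$. Then

$$\dim L=\sum_j\dim L^{(j)},\qquad\Big(\sum_sL_s\Big)^{(j)}\supseteq\sum_sL_s^{(j)}.\tag{5}$$

For $V_{j-1}\subseteq W\subseteq V_j$, the image of $L^{(j)}$ in $V_j/W$ has dimension $\dim(L\cap V_j)-\dim(L\cap W)$. Maximality gives $\theta(V_j)-\theta(W)\ge P_j\dim(V_j/W)$. Thus the family $(L_s^{(j)})_s$ is $P_j$-spread. Moreover,

$$\sum_s\mathbb E\dim\big((L_s+V_i)/V_i\big)=\theta(V)-\theta(V_i)=\sum_{j>i}P_jd_j.\tag{6}$$

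*Step 2: spread families.* We claim that if $L_1,\dots,L_k$ are independent and $P$-spread, with $0\le P\le k$, then

$$\mathbb E\operatorname{codim}\sum_sL_s\le(1-P/k)^k\dim V.\tag{7}$$

For $k=1$, take $W=0$ in the definition. For $k>1$, apply Step 1 to $L_1,\dots,L_{k-1}$ only. Set

$$w_j=\Big(1-\frac{P_j}{k-1}\Big)^{k-1},\qquad b_j=d_j-\dim L_k^{(j)}.$$

Condition on $L_k$. Apply the induction hypothesis in the quotient of $V_j/V_{j-1}$ by $L_k^{(j)}$, which has dimension $b_j$. By (5), the left side of (7) is at most $\sum_jw_j\mathbb Eb_j$.

Now use the spread property of the whole family at $W=V_i$, and (6) for its first $k-1$ members. For every $i$,

$$\sum_{j>i}\mathbb Eb_j=\dim(V/V_i)-\mathbb E\dim\big((L_k+V_i)/V_i\big)\le\sum_{j>i}(1-P+P_j)d_j.$$

The $w_j$ are nonnegative and nondecreasing, so summation by parts gives

$$\sum_jw_j\mathbb Eb_j\le\sum_jw_j(1-P+P_j)d_j.$$

Each coefficient $w_j(1-P+P_j)$ is at most $(1-P/k)^k$. This is trivial if $1-P+P_j<0$. Otherwise it is the arithmetic-geometric mean inequality for $k$ nonnegative numbers with sum $k-P$. This proves (7).

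*Step 3: arbitrary families.* Apply Step 1 to all $k$ subspaces. By (5), (7) and concavity,

$$\mathbb E\dim\sum_sL_s'\ge\sum_j\big(1-(1-P_j/k)^k\big)d_j\ge c_k\sum_j\min(1,P_j)d_j.$$

Let $i$ be the last index with $P_i\ge1$, or zero if there is none. By (6), the last sum equals

$$\dim V_i+\sum_s\mathbb E\dim\big((L_s+V_i)/V_i\big).$$

This is at least $\mathbb E\dim\sum_sL_s$ under any coupling of the marginals. ∎

### Proof of Lemma 3

*Step 1: an information inequality.* Let $A,U,B_0,B_1,B_2$ be finite random variables, and write $T=(B_0,B_1,B_2)$. We claim that

$$\sum_{j=0}^2I(A;B_j)\le I(A;T)+I(A;B_1B_2)+I(B_1;B_2\mid U)+I(U;B_0)+I(U;B_0\mid B_1B_2).\tag{8}$$

We use the copy argument of [12, 13]. No term contains both $A$ and $U$. We may therefore make them conditionally independent given $T$ without changing any term. The chain rule and data processing then give

$$\begin{aligned}
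I(A;B_0)+I(A;U)&\le I(A;B_0U)+I(U;B_0)\le I(A;T)+I(U;B_0),\\
I(A;B_1)+I(A;B_2)&\le I(A;UB_1)+I(A;UB_2)\\
&\le I(A;U)+I(A;UB_1B_2)+I(B_1;B_2\mid U),\\
I(A;UB_1B_2)&\le I(A;B_1B_2)+I(U;B_0\mid B_1B_2).
\end{aligned}$$

Adding the three inequalities proves (8).

*Step 2: averaged constraints.* Let $M=\mathbb E\,I(X;O_{1,a},O_{2,b})$. Independently draw $i$ actions from the first marginal and $j$ from the second. Take their measurements conditionally independently given $X$, using fresh copies for repeated actions. Let $r_{ij}$ be $M$ minus the expected information they carry about $X$. Thus $r_{00}=M$, and our goal is $r_{11}\le65M/206$.

By submodularity, $r_{ij}$ is nonincreasing and convex in each index. Adding the correlated pair to these measurements raises their expected information to at least $M$. Bounding the pair's gain by the sum of its two separate gains yields

$$r_{i+1,j}+r_{i,j+1}\le r_{ij}.\tag{9}$$

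Apply (8) with $(U,B_0)$ the correlated pair, $A$ an independently drawn measurement of agent 1, and $B_1,B_2$ independently drawn measurements of agent 2. For any list $S$ of these variables, $H(S)=I(X;S)+\sum_{O\in S}H(O\mid X)$. The noise terms cancel in each mutual information in (8).

Consequently, the expected information between $A$ and any $j$ of the $B$'s is $r_{00}-r_{10}-r_{0j}+r_{1j}$. Likewise,

$$\begin{aligned}
\mathbb EI(B_1;B_2\mid U)&=r_{10}-2r_{11}+r_{12},\\
\mathbb EI(U;B_0)&=r_{00}-r_{10}-r_{01},\\
\mathbb EI(U;B_0\mid B_1B_2)&\le r_{02}-r_{12}-r_{03}.
\end{aligned}$$

The last line uses $\mathbb EI(X;UB_0B_1B_2)\ge M$. Substitution gives

$$5r_{11}+2r_{03}\le r_{10}+2r_{01}+r_{12}+r_{13}.$$

The same holds with the agents exchanged. Replace $r$ by the average of itself and its transpose. This preserves $r_{00}$, $r_{11}$, monotonicity, convexity and (9), and gives

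$$5r_{11}+2r_{30}\le3r_{10}+r_{21}+r_{31}.\tag{10}$$

*Step 3: elimination.* Write $u=r_{10}$, $x=r_{11}$ and $y=r_{30}$. Symmetry, convexity, monotonicity and (9) give

$$2r_{34}=2r_{43}\le r_{41}+r_{45}\le r_{41}+r_{50}\le r_{40}\le y-r_{31}.$$

Convexity also gives $4r_{31}\le3y+r_{34}$ and $3r_{32}\le2r_{31}+r_{34}$. Hence $r_{31}\le7y/9$ and $r_{32}\le5y/9$. Using (9) once more,

$$3r_{21}\le2r_{20}+r_{23}\le2(u-x)+\tfrac59y.$$

Insert these bounds into the convexity inequality $2x\le u+r_{21}$ and into (10). We obtain

$$8x\le5u+\tfrac59y,\qquad17x\le11u-\tfrac{28}9y.$$

Multiplying by 28 and 5 respectively and adding gives $309x\le195u$. By (9), $u\le M/2$, so $x\le65M/206$. ∎

### Proof of Theorem 3

We use Feige's $k$-prover system [4, Section 2.3] in the following form.

> For fixed $k$ and $\delta>0$, there are constant-size sets $\mathcal A$ of answers and $\Lambda$ of labels, and a polynomial-time reduction from SAT with the following output. It gives a set $\Omega$ and, for each $\omega\in\Omega$ and $s\in[k]$, a question $q_s(\omega)$ and a map $\lambda_{s,\omega}:\mathcal A\to\Lambda$. Prover $s$ answers as a function of its question, and its answer determines a label through $\lambda_{s,\omega}$. If the formula is satisfiable, some strategies make all $k$ labels equal for every $\omega$. Otherwise, under all strategies, the labels are pairwise distinct for at least a $1-\delta$ fraction of $\Omega$.

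Our environment consists of a uniform $\omega$ and an independent payload. Agent $s$ first observes $q_s(\omega)$. After action $a\in\mathcal A$, it observes $\omega$ and a part of the payload indexed by $(s,\lambda_{s,\omega}(a))$.

**Part (a).** We use the partition gadget of [4]. Fix a rational $p\le1/k$, an integer $b$, and disjoint sets $C_1,\dots,C_k\subseteq[b]$ of size $pb$. The payload has $t$ independent fair bits for every map $h:\Lambda\to[b]$. Part $(s,\lambda)$ consists of the bits with $h(\lambda)\in C_s$.

Choose $t=O(\log|\Omega|)$ so that $H(\omega)$ is at most a $\delta$ fraction of the payload entropy. The instance is linear and has polynomially many states. Normalize the payload entropy to one.

If the formula is satisfiable, the optimum is at least $kp$. Otherwise, any $j$ agents under any policies have value within $2\delta$ of $1-(1-p)^j$. Taking $p=1/k$ and $\delta$ small proves (a).

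**Part (b).** Take $p$ slightly below $1/(k+1)$, so that $(1-(1-p)^k)/(kp)<g_k+\varepsilon/2$. For an unsatisfiable formula, the gains of IMAS² are within $4\delta$ of $p(1-p)^{i-1}$. For small $\delta$, they satisfy (1) with a fixed margin.

IMAS² runs in polynomial time on these instances, because a best response can be chosen separately for each question. Run it, and declare the formula satisfiable if (1) cannot be confirmed. The margin makes finite precision sufficient.

If (1) is confirmed, run the supposed $(g_k+\varepsilon)$-approximation. For small $\delta$, its value exceeds $1-(1-p)^k+3\delta$ when the formula is satisfiable. Its value is at most $1-(1-p)^k+2\delta$ otherwise. This decides SAT.

**Part (c).** Define

$$\rho(i,j)=\sum_{n\ge1}\frac{(n-i)_+(n-j)_+}{n!}.$$

This function is symmetric, nonnegative, nonincreasing and convex in each index, and its mixed second differences are nonnegative. Also $\rho(0,0)=2e$ and $\rho(1,1)=e-1$. For $j\le i$,

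$$\rho(i,j)-\rho(i,j+1)=\sum_{n>i}\frac{n-i}{n!}=\rho(i+1,0)\ge\rho(i+1,j).$$

By symmetry, $\rho$ satisfies (9) for all $i,j$.

For $S\subseteq\{1,2\}\times\Lambda$, let $F(S)=0$ if $S$ contains a *matched pair* $(1,\lambda),(2,\lambda)$. Otherwise let $F(S)=\rho(i,j)$, where $i$ and $j$ count the elements of the two agents. Then $F$ is nonincreasing. For distinct $x,y\notin S$, we check that

$$F(S)+F(S\cup\{x,y\})\ge F(S\cup\{x\})+F(S\cup\{y\}).$$

- If $S\cup\{x\}$ or $S\cup\{y\}$ contains a matched pair, this follows from monotonicity.
- If $\{x,y\}$ is the only matched pair in $S\cup\{x,y\}$, it is (9).
- If there is no matched pair, it follows from the second differences of $\rho$.

Thus $f=1-F/(2e)$ is normalized, monotone and submodular. It equals one on matched pairs. It equals $(1+1/e)/2$ on pairs $(1,\lambda),(2,\lambda')$ with $\lambda\ne\lambda'$.

Normalized monotone submodular functions form a rational polyhedral cone. We can therefore approximate $f$ arbitrarily well by a rational point of this cone, and scale that point to an integer-valued function $\hat f$.

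To realize $\hat f$, we use additive secret sharing [14]. Let $Z$ consist of independent fair bits $Z_m$, for $1\le m\le\max\hat f$. For every $m$ and every $S$ with $\hat f(S)\ge m$, split $Z_m$ into fresh XOR shares, one for each element of $S$. The payload consists of $Z$ and all shares. Part $(s,\lambda)$ consists of the shares assigned to that element.

The parts indexed by $S$ determine $Z_m$ if $m\le\hat f(S)$, and reveal nothing about it otherwise. They therefore carry exactly $\hat f(S)$ bits about $Z$. The payload has constant size.

Each function $S\mapsto I(Z;O_S\mid Q=q)$ is an average over $\omega$ of $\hat f$ applied to the image of $S$ under the label maps. Hence the instance is locally submodular. After rescaling, and up to an arbitrarily small error, its optimum is one for satisfiable formulas and at most $(1+1/e)/2+\delta$ otherwise. ∎
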